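# Estimated Isosurfaces of a Density: Integral Curves, Projections and Spurious Handles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horizontal confidence regions for a density level set match the true isosurface with its kernel estimate, either by nearest points or along integral curves of the estimated gradient. We determine when these matchings exist. Projections fail first, at an explicit threshold. Integral curves tolerate a sample size that is smaller by a kernel-dependent factor exceeding $4/3$, and we find the limiting probability that they define a bijection. The topology of the isosurface survives longer still. At its threshold the estimated superlevel set is the true one with independent Poisson numbers of handles of each dimension added. Each handle is modelled by a real cubic hypersurface.

## 1. Introduction

Let $f$ be a density on $\mathbb R^d$, $d\ge2$, and for a level $c>0$ put
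$$\mathcal L=\{f\ge c\},\qquad \mathcal M=\{f=c\}.$$
Given an iid sample from $f$, let $\widehat{\mathcal L}$ and $\widehat{\mathcal M}$ be the corresponding sets for
$$\widehat f(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{X_i-x}h\Big).$$

Qiao and Polonik (2019) call a confidence region for $\mathcal M$ *horizontal* if it is built from distances between matched points of $\mathcal M$ and $\widehat{\mathcal M}$. Chen et al. (2017) match nearest points, while Qiao and Polonik follow integral curves of $\nabla\widehat f/\|\nabla\widehat f\|^2$. Under their assumptions the two approaches are asymptotically equivalent. We ask whether integral curves nevertheless gain something, by working where projections do not. Three properties have to be compared:

- **(P)** The surfaces are *normal compatible* (Chazal et al., 2007): both nearest-point projections between $\mathcal M$ and $\widehat{\mathcal M}$ are single-valued and bijective.
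- **(I)** The integral curves define a bijection from $\mathcal M$ to $\widehat{\mathcal M}$.
- **(T)** $\widehat{\mathcal M}$ is homeomorphic to $\mathcal M$.

Each of (P) and (I) implies (T).

The literature provides sufficient conditions. Lemma 1 of Chen et al. (2017) derives (P) from closeness in $C^2$, which for a kernel estimator requires $nh^{d+4}/\log n$ to be large. Lemma 7.1 of Qiao and Polonik (2019) gives (I), for a bias-corrected estimator, when $nh^{d+2}/\log n\to\infty$. Their Figure 2 shows a sample for which the matching fails. Bobrowski et al. (2017) point out that plug-in sets can have the wrong homology, and avoid the problem by comparing two nearby levels.

Poisson limits are known for high maxima of smooth Gaussian fields (Piterbarg, 1996; Beliaev and Hegde, 2026) and for Betti numbers of high excursions of lattice fields (Thoppe and Krishnan, 2018). The topological errors studied here are not high excursions. They occur at ordinary values of the noise, where its gradient cancels that of the signal. We know of no earlier limit law for any of the three properties.

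The contributions of this paper are to

(i) identify the diffeomorphism type of $\widehat{\mathcal L}$ in the window where (T) is lost, and derive the joint limit law of its Betti numbers;

(ii) derive the limiting probability of (I), and show that (I) is lost strictly before (T);

(iii) find the sharp threshold for (P), and show that (P) is lost before (I) already at first order.

The level may depend on $n$, so the results also apply to low contours estimated with the usual bandwidth.

Section 2 treats the topology and Section 3 the two matchings. Section 4 compares the thresholds, and Section 5 concludes. Proofs are in Section 6, and the standard tools they use are stated in the Appendix.

## 2. Topology of the estimated isosurface

We write $O^*(a_n)$ for a quantity that is $O(a_n\log^Cn)$ for some constant $C$, and "whp" for "with probability tending to one". Let
$$s_0=\|K\|_2,\qquad s_1=\|\partial_1K\|_2,\qquad s_2=\|\partial_{11}K\|_2,\qquad \rho=\frac{s_1^2}{s_0s_2}\in(0,1).$$
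The basic quantity is the signal-to-noise ratio of the estimated slope,
$$u(x)=\sqrt{\frac{nh^{d+2}}{c}}\;\frac{\|\nabla f(x)\|}{s_1},\qquad x\in\mathcal M .$$

ASSUMPTIONS. The level $c=c_n$ may vary with $n$.

**(F1)** $f$ is continuous and $\mathcal M\neq\emptyset$. For some fixed $\delta_0\in(0,1)$, the set $U=\{|f-c|\le\delta_0c\}$ lies in a ball of radius $O^*(1)$. Near $U$ the density is infinitely differentiable, and each of its derivatives is $O^*(c)$ on $U$.

**(F2)** $1/\|\nabla f\|=O^*(1/c)$ on $U$.

**(K)** $K$ is an infinitely differentiable density supported in the unit ball, and is a nonincreasing function of $\|x\|$.

**(H)** $\log(1/h)\asymp\log n$, and $u(x)^2\asymp\log n$ uniformly on $\mathcal M$.

**Remark 2.1.** For fixed $c$, (F1) and (F2) ask for smoothness and a nonvanishing gradient on a compact shell around $\mathcal M$. Assumption (H) then reads $nh^{d+2}\asymp\log n$. This is the range in which all three transitions occur.

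Let $\phi$ be the standard normal density and $dS$ surface measure. Define
$$I_j=\Big(\frac{s_2}{\sqrt{6\pi}\,s_1h}\Big)^{d-1}\int_{\mathcal M}u(x)^j\,\phi(u(x))\,dS(x).$$
Let $W$ be the centred Gaussian symmetric $(d-1)\times(d-1)$ matrix with $\mathbb EW_{ij}W_{kl}=\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$. For $0\le k\le d-1$ put
$$\omega_k=\mathbb E\big[|\det W|\,;\ W\text{ has exactly }k\text{ positive eigenvalues}\big],\qquad\omega=\mathbb E|\det W|.$$

*Adding a $k$-handle* to a compact smooth domain will mean forming its boundary connected sum with $S^k\times D^{d-k}$. For $k=0$ this adds an island, and for $k=d-1$ a cavity. It raises the Betti number $\beta_k$ by one and leaves the others unchanged.

**Theorem 2.1.** *Assume (F1), (F2), (K) and (H).*

*(a) Suppose $I_{-3}\to\Lambda\in[0,\infty)$. There are random integers $N_0,\dots,N_{d-1}\ge0$, converging jointly in law to independent Poisson variables with means $\omega_0\Lambda,\dots,\omega_{d-1}\Lambda$, such that whp the following holds. The set $\widehat{\mathcal L}$ is a smooth domain with boundary $\widehat{\mathcal M}$. It is diffeomorphic to $\mathcal L$ with $N_k$ $k$-handles added for each $k$, so that*
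$$\beta_k(\widehat{\mathcal L})=\beta_k(\mathcal L)+N_k .$$
*If all $N_k$ vanish, then $\widehat{\mathcal L}$ is ambient isotopic to $\mathcal L$.*

*(b) If $I_{-3}\to\infty$, then $\beta_0(\widehat{\mathcal M})-\beta_0(\mathcal M)\to\infty$ in probability.*

Every handle raises the total Betti number of the boundary by two. Passing to subsequences therefore gives:

**Corollary 2.1.** *Under (F1), (F2), (K) and (H), $\;\mathbb P(\mathrm T)=\exp(-\omega I_{-3})+o(1)$.*

**Remark 2.2.**

a) For $d=2$ we have $\omega_0=\omega_1=\sqrt{3/(2\pi)}$. The number of spurious loops is thus asymptotically Poisson with mean
$$\frac{s_2}{\pi s_1h}\int_{\mathcal M}\frac{\phi(u)}{u^3}\,dS .$$

b) For $d=3$, $\det W$ has the law of $2\chi_1^2-\chi_2^2$ with independent terms. This gives $(\omega_0,\omega_1,\omega_2)=(1,2,1)/\sqrt3$. Half of all topological errors therefore change the genus of the surface, and cannot be detected by counting components.

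## 3. The matchings underlying horizontal variation

### 3.1. Matching based on integral curves

Let $\widehat{\mathfrak X}_x(t)$ be the integral curve of $\nabla\widehat f/\|\nabla\widehat f\|^2$ started at $x$. Along it $\widehat f$ increases at unit speed, so the point matched with $x\in\mathcal M$ is
$$\Phi(x)=\widehat{\mathfrak X}_x\big(c-\widehat f(x)\big).$$
Property (I) means that $\Phi$ is defined on all of $\mathcal M$ and maps it bijectively onto $\widehat{\mathcal M}$.

**Theorem 3.1.** *Under (F1), (F2), (K) and (H), $\;\mathbb P(\mathrm I)=\exp(-I_{d-2})+o(1)$.*

### 3.2. Matching based on projections

Suppose that the limit
$$\kappa=\lim_{n\to\infty}\frac{\min_{\mathcal M}u^2}{2(d-1)\log(1/h)}$$
exists, and let
$$\kappa^*=\frac{(1+\rho)^2}{\rho(2+\rho)}>\frac43 .$$

**Theorem 3.2.** *Assume (F1), (F2), (K) and (H).*

*(a) If $\kappa>\kappa^*$, then whp (P) holds and both projections are diffeomorphisms.*

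*(b) If $\kappa<\kappa^*$, then whp some point of $\widehat{\mathcal M}$ is not a nearest point for any $x\in\mathcal M$. In particular, (P) fails.*

**Remark 3.1.** For smooth truncations approaching the Gaussian kernel, $\rho\to1/\sqrt3$ and $\kappa^*\to1.672\ldots$ in every dimension. In part (a) the estimated Hessian is far from consistent. What matters is its product with the displacement of the surface.

## 4. Comparison of the thresholds and geometry

1\. For each $j$ we have $I_j=h^{(d-1)(\kappa-1)+o(1)}$, so (I) and (T) change at $\kappa=1$. Throughout $1<\kappa<\kappa^*$, integral curves give a bijection whp and projections do not. At a given bandwidth and level, projections need $\kappa^*$ times as many observations.

2\. Properties (I) and (T) separate at second order, because $I_{d-2}/I_{-3}\asymp(\log n)^{(d+1)/2}$. For example, if $h$ is chosen so that $I_{-1}=1$, then $\mathbb P(\mathrm I)\to0$ while $\mathbb P(\mathrm T)\to1$.

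3\. In Figure 2 of Qiao and Polonik (2019) the integral curves are diverted by a spurious critical point. Asymptotically this is not the first obstruction. The proof of Theorem 3.1 shows that $\Phi$ first folds where $\nabla\widehat f$ becomes tangent to $\mathcal M$, at a stage when whp there is no critical point between the surfaces. A handle needs much more. In the Gaussian approximation, handles correspond one-to-one to points of the estimated surface at which the estimated gradient points exactly opposite to the true one. Near such a point, on the scale $h/\sqrt{\log n}$, the surface is asymptotically a cubic.

4\. The transitions also occur without undersmoothing. Let $f$ be standard normal, $h\asymp n^{-1/(d+4)}$ and $c=\gamma/(nh^{d+2})$. On $\mathcal M$ we have $\|\nabla f\|^2/c^2\sim4\log(1/h)$. All assumptions hold, with $\kappa=2\gamma/((d-1)s_1^2)$. Hence (I) and (T) are lost at the level
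$$c\sim\frac{(d-1)s_1^2}{2nh^{d+2}}\asymp n^{-2/(d+4)},$$
and (P) at $\kappa^*$ times this level. A kernel window on such a contour still contains of order $n^{2/(d+4)}$ observations.

## 5. Conclusion

As the signal weakens, an estimated isosurface first loses normal compatibility, then the matching by integral curves, and finally its topology. Integral curves therefore have a strictly larger range of applicability than projections.

These results concern the matchings and make no claim about coverage probabilities. We have not determined the limit law of (P) at $\kappa=\kappa^*$. Radial symmetry of $K$ is used in the classification of the cubics, and other kernels may produce other local types.

## 6. Proofs

### 6.1. Rescaling and Gaussian approximation

Put $\sigma=s_0\sqrt{c/(nh^d)}$ and $\ell=hs_0/s_1$, and let
$$m(x)=\frac{f(\ell x)-c}\sigma,\qquad F(x)=\frac{\widehat f(\ell x)-c}\sigma,\qquad T=\{|m|\le\log n\}.$$
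From now on all sets are taken in these coordinates. Then $u=\|\nabla m\|$ on $\mathcal M$. We use this formula to extend $u$ to $T$, and put $\nu=\nabla m/u$.

By the assumptions, $\sigma/c$ and $h$ agree up to powers of $\log n$. So all derivatives of $m$ of order at least two are $O^*(h)$ near $T$. It follows that $T$ is a tube of width $O(\sqrt{\log n})$ around $\mathcal M$, with nearest-point map $\pi$, and that $u(x)=u(\pi x)+O^*(h)$. In the coordinates $(\pi x,v)$ on $T$, where $v=m(x)$,
$$dx=(1+o(1))\,u^{-1}\,dS\,dv.\tag{6.1}$$
The surface $\mathcal M$ has $O^*(1)$ components, each of area $h^{-(d-1)}$ up to powers of $\log n$.

Let $\widetilde K$ be $K(\ell\,\cdot/h)$ normalised in $L^2$, and let $Z$ be its convolution with white noise. This is a smooth stationary isotropic Gaussian field with a finite dependence range $R_0$. Its covariance is
$$r(w)=1-\tfrac12\|w\|^2+\tfrac\lambda8\|w\|^4+O(\|w\|^6),\qquad\lambda=\frac1{3\rho^2}.$$
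The gradient $\nabla Z(x)$ is standard normal and independent of $(Z(x),\nabla^2Z(x))$. The latter pair is nondegenerate, since the spectral density is positive near zero. In the new coordinates,
$$I_j=(\lambda/2\pi)^{(d-1)/2}\int_{\mathcal M}u^j\phi(u)\,dS.$$
We write $I_j(D)$ for the same integral over $D\subset\mathcal M$. Finally, set
$$G=m+Z,\qquad\delta=h^{1/(d+2)},\qquad R_1=R_0+2\sqrt d+2 .$$

**Lemma 6.1.** *The sample and $Z$ can be coupled so that whp*
$$\|F-G\|_{C^2(T)}\le\delta,\qquad\|Z\|_{C^3(T)}\le C\sqrt{\log n},\qquad mF>0\text{ outside }T.$$

*Proof.* The second bound follows from Gaussian concentration and a union bound over unit cubes.

For the first, put $\mu=nc\ell^d$, so that $\mu^{-1/2}=O^*(h)$ and $\widehat f(\ell x)/\sigma=\mu^{-1/2}\sum_i\widetilde K(x-X_i/\ell)$. The bias $\mathbb EF-m$ is $O^*(h)$ in $C^2(T)$. Now let $J$ be a derivative of $\widetilde K$ of order at most two. We modify the centred sum $\mu^{-1/2}\sum_iJ(x-X_i/\ell)$ in four steps. The error bounds hold whp uniformly on $T$, by Bernstein's inequality or the Gaussian tail bound on a polynomially fine grid.

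First, replace $n$ by an independent Poisson($n$) variable. This adds or removes at most $\sqrt{n\log n}$ points, of which $O(\mu\sqrt{\log n/n}+\log n)$ lie in any one window. The error is $O^*(h^{d/2}+h)$.

Second, move each point to the centre of its cell in a grid of side $\varepsilon=h^{1/(d+1)}$. The centred sum changes by $O^*(\varepsilon)$.

Third, the cell counts $n_j$ are independent Poisson variables with means $\mu_j=\mu\varepsilon^d(1+O^*(h))$. By (A3) there are independent standard normal $\xi_j$ with $n_j-\mu_j=\sqrt{\mu_j}\,\xi_j+O(\log n)$ for all relevant $j$. Replacing $\mu^{-1/2}(n_j-\mu_j)$ by $\varepsilon^{d/2}\xi_j$ costs $O^*(h\varepsilon^{-d})=O^*(\varepsilon)$.

Fourth, take a white noise whose cell integrals are $\varepsilon^{d/2}\xi_j$, and undo the discretisation. This again costs $O^*(\varepsilon)=o(\delta)$.

For the last assertion, note that $K$ is a mixture of indicators of balls. So (A4) gives, whp and on all of $\mathbb R^d$,
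$$|\widehat f-\mathbb E\widehat f|\le C\sigma\sqrt{\log n}\,\Big(1+\sqrt{\mathbb E\widehat f/c}\Big).$$
On the kernel window of a point outside $T$, the function $m$ has constant sign and $|m|\ge\frac12\log n$. Hence $\mathbb E\widehat f-c$ has that sign and exceeds the displayed bound in absolute value. $\square$

The next lemma is a stability estimate of the kind used by Nazarov and Sodin (2009).

**Lemma 6.2.** *If $I_{-3}=O(1)$, then whp every $x\in T$ with $\|\nabla G(x)\|\le\delta$ satisfies $|G(x)|>\delta^{1/4}$ and $\|\nabla^2G(x)^{-1}\|<\delta^{-1/4}$.*

*Proof.* Suppose that the $C^3$ bound of Lemma 6.1 holds and that some point violates the claim. Then on a subset of $T$ of volume at least $\delta^d/C$ we have $\|\nabla G\|=O^*(\delta)$, and either $G$ or an eigenvalue of $\nabla^2G$ has modulus at most $2\delta^{1/4}$.

At a fixed point this has probability $O^*(\phi(u)\delta^{d+1/4})$. For the eigenvalues, condition on the traceless part of the Hessian. By (6.1), $\int_T\phi(u)\,dx=O^*(1)$. Markov's inequality now bounds the probability of a violation by $O^*(\delta^{1/4})+o(1)$. $\square$

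### 6.2. The local model

Write $w=(y,z)\in\mathbb R^{d-1}\times\mathbb R$. Let $\mathcal P$ be the set of polynomials
$$P(w)=z\|w\|^2+\text{terms of degree at most two}.$$
A *reversal point* of $P$ is a point at which $P=0$, $\nabla_yP=0$ and $\partial_zP<0$. Its *type* is the number of positive eigenvalues of $\nabla_y^2P$ there. A *singular zero* of a function is a zero at which its gradient vanishes.

The zero sets of these polynomials are cubic cyclides. Their representation by a pencil of quadrics, used below, goes back to Darboux (1873).

**Lemma 6.3.** *There is a polynomial $\Delta$ in the coefficients of $P$, nonzero for some $P$ having a reversal point, with the following property. If $\Delta(P)\ne0$, then the system $P=0$, $\nabla_yP=0$ has finitely many solutions, all with $\partial_zP\ne0$ and $\det\nabla_y^2P\ne0$, and one of two cases occurs.*

*(i) $P$ has no reversal point. A smooth path in $\mathcal P$, free of singular zeros, joins $P$ to a cubic whose $z$-derivative is everywhere positive.*

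*(ii) $P$ has exactly one reversal point, of type $k$ say. Then $\{P\ge0\}\cup\{\infty\}$ is a smooth domain in $S^d=\mathbb R^d\cup\{\infty\}$. It is diffeomorphic to $S^k\times D^{d-k}$ and has $\infty$ on its boundary.*

*Proof.* A translation removes the terms $z^2$ and $zy_i$. After a rotation of $y$,
$$P=\sum_{i=1}^{d-1}\big[(z-a_i)y_i^2+2p_iy_i\big]+z^3+bz+e .$$
Define
$$S(z)=z^3+bz+e-\sum_i\frac{p_i^2}{z-a_i}.$$
We require that the $a_i$ be distinct, that the $p_i$ be nonzero, and that the polynomial $S(z)\prod_i(z-a_i)$, of degree $d+2$, have simple roots.

This is the nonvanishing of a polynomial $\Delta$ in the original coefficients. Indeed, with $A=\operatorname{diag}(a_i)$, take the discriminant times $\det(p,Ap,\dots,A^{d-2}p)^2$; both factors are invariant under rotations of $y$. An example with a reversal point is obtained from small $p_i$ and a polynomial $z^3+bz+e$ with three distinct roots to the right of all $a_i$.

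The equation $\nabla_yP=0$ forces $z\ne a_i$ and $y_i=-p_i/(z-a_i)$. At such a point $P=S(z)$ and $\partial_zP=S'(z)$. This proves the first assertion, and shows that reversal points correspond to roots at which $S$ decreases. The poles cut $\mathbb R$ into $d$ intervals, and on each of them $S$ runs from $-\infty$ to $+\infty$. So either each interval contains one root, or one contains three and the others one.

In the first case there is no reversal point, and the two remaining roots $\xi\pm i\eta$ are nonreal. Thus
$$S(z)=\big((z-\xi)^2+\eta^2\big)N(z),\qquad N(z)=z+e'-\sum_i\frac{\gamma_i}{z-a_i},\quad\gamma_i>0 .$$
For $\theta\ge0$ the function $S+\theta N$ has the same real roots as $S$, all simple. It belongs to the cubic with parameters $b+\theta$, $e+\theta e'$ and $\operatorname{sgn}(p_i)(p_i^2+\theta\gamma_i)^{1/2}$. This cubic therefore has no singular zero. Its $z$-derivative is $\|y\|^2+3z^2+b+\theta$, which is positive for large $\theta$. This proves (i).

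In the second case, the middle one of the three roots, $z_*$, gives the only reversal point. Its type is $k=\#\{i:a_i<z_*\}$. On $\mathbb R^{d+2}$, with coordinates $(y,z,x_0,x_1)$, consider the quadratic forms
$$J=\|y\|^2+z^2-x_0x_1,\qquad Q_s=zx_1-\sum_ia_iy_i^2+2x_0\,p\cdot y+bzx_0+ex_0^2+sJ .$$
The projective quadric $\{J=0\}$ is $S^d$, with $\mathbb R^d$ embedded by $x_0=1$, $x_1=\|w\|^2$. On this copy of $\mathbb R^d$ we have $Q_s=P$ for all $s$, and $Q_s$ vanishes at $\infty$. Completing squares gives
$$Q_s=\sum_i(s-a_i)\Big(y_i+\frac{p_ix_0}{s-a_i}\Big)^2+(z-sx_0)\big(x_1+sz+(s^2+b)x_0\big)+S(s)x_0^2.\tag{6.2}$$
So $Q_s$ is singular at the $d+2$ distinct real roots $z_j$ of $S$. The corresponding kernels provide a $J$-orthogonal basis, in which
$$J=\sum_j\epsilon_j\xi_j^2,\qquad Q_s=\sum_j\epsilon_j(s-z_j)\xi_j^2,\qquad\epsilon_j=\pm1.$$
By (6.2), as $s$ increases through a root, the number of positive squares of $Q_s$ drops only at $z_*$. Hence $\epsilon_*=-1$ and all other signs are positive. Normalising $\xi_*=1$ yields
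$$\{P\ge0\}\cup\{\infty\}=\Big\{\xi\in S^d:\ \sum_{j\ne*}(z_*-z_j)\xi_j^2\ge0\Big\}.$$
By (6.2) at $s=z_*$, exactly $k+1$ of these coefficients are positive and $d-k$ are negative. After rescaling the coordinates, the set becomes $\{\|\xi_+\|\ge\|\xi_-\|\}\cong S^k\times D^{d-k}$. $\square$

### 6.3. Proof of Theorem 2.1

We deform $G$ into $m$ through the family $G_\tau=G+\tau m$, $\tau\ge0$. For $\iota\in\{0,1\}$, call $x\in T$ an *$\iota$-point* if, for some $\tau>0$,
$$Z(x)+(1+\iota\tau)m(x)=0,\qquad\nabla Z(x)+(1+\tau)\nabla m(x)=0.\tag{6.3}$$
The 1-points are the singular zeros met during the deformation. The 0-points are the zeros of $G$ at which $\nabla G$ is opposite to $\nabla m$, and we call them reversal points of $G$. Points of both kinds are called *special*. They all satisfy $\partial_\nu G<0$.

Let $H=\nabla^2G_\tau(x)$, and let $H'$ be its restriction to $\nu(x)^\perp$. The type of a reversal point is the number of positive eigenvalues of $H'$.

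*Step 1: expected numbers.* Apply the Kac–Rice formula (A1) to (6.3) in the variables $(x,\tau)$. Put $v=m(x)$ and $t=\tau u^2$. At a solution, the absolute Jacobian determinant is
$$\mathcal J_0=t\,|\det H'|\quad(\iota=0),\qquad\mathcal J_1=|v|\,|\det H|\quad(\iota=1).$$

Rotate so that $\nu(x)=e_d$. Conditionally on (6.3), Gaussian regression gives
$$G(x+w)=m(x+w)-(1+\iota\tau)v\,r(w)+(1+\tau)u\,\partial_dr(w)+Z^\circ(w).\tag{6.4}$$
Here $Z^\circ$ is a smooth Gaussian field with $Z^\circ(0)=0$ and $\nabla Z^\circ(0)=0$, whose law does not depend on $n$, $x$ or $\tau$. This is a Slepian model in the sense of Lindgren (1972).

By (6.1), the intensity measure of the $\iota$-points, marked by $(v,t,Z^\circ)$, is
$$(1+o(1))\,\frac{\phi(u)\,dS}{(2\pi)^{(d-1)/2}u^3}\;\phi\big((1+\iota\tau)v\big)\,e^{-t-t^2/(2u^2)}\,\mathcal J_\iota\;dv\,dt\,\mathbb P(dZ^\circ).\tag{6.5}$$
For fixed $(v,t,Z^\circ)$ we have $\tau\to0$ and $H\to H_\infty=vI+\nabla^2Z^\circ(0)$, uniformly in $\pi x$. The factor following the fraction in (6.5) is bounded by $\phi(v)e^{-t}$ times a fixed polynomial in $|v|$, $t$ and $\|\nabla^2Z^\circ(0)\|$.

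If $v$ is standard normal, then $H_\infty$ has the law of $\nabla^2Z(0)$, so $H'_\infty$ has the law of $\sqrt\lambda\,W$. Dominated convergence now gives, uniformly in Borel sets $D\subset\mathcal M$,
$$\mathbb E\#\{\text{reversal points of type }k\text{ in }\pi^{-1}D\}=(\omega_k+o(1))\,I_{-3}(D).\tag{6.6}$$
It also gives the following principle.

$(*)$ *Suppose that, for almost every $(v,t,Z^\circ)$, a property of the field (6.4) holds for all large $n$, uniformly in $\pi x$. Then the expected number of special points in $\pi^{-1}D$ at which it fails is $o(I_{-3}(D))$.*

*Step 2: the neighbourhood of a special point.* Fix $(v,t,Z^\circ)$. Since $\partial_dr(w)=-z+\frac\lambda2z\|w\|^2+O(\|w\|^5)$, formula (6.4) gives
$$u^2G(x+w/u)\longrightarrow P(w)=-\iota tv-tz+\tfrac12w^TH_\infty w+\tfrac\lambda2z\|w\|^2\tag{6.7}$$
in $C^2$ on compact sets. Up to the factor $\lambda/2$, which we suppress, $P\in\mathcal P$.

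For almost every $(v,t,Z^\circ)$ we have $\Delta(P)\ne0$. Indeed, $\Delta(P)$ is a polynomial in $(v,t,H_\infty)$, and $H_\infty$ has a density given $v$. This polynomial is not identically zero: take $v=0$, and translate the reversal point of the example in Lemma 6.3 to the origin.

Next, $1+\partial_{dd}r(w)$ is half the variance of $\partial_dZ(w)-\partial_dZ(0)$. It is therefore at least $2c_0\|w\|^2$ on $\|w\|\le R_1$, for some $c_0>0$. Differentiating (6.4) gives
$$\partial_\nu G(x+w)\ge2c_0u\|w\|^2-t/u-C\|w\|-O^*(h),\qquad\|w\|\le R_1,$$
where $C$ depends on $(v,t,Z^\circ)$. Hence, for every sufficiently large $A$ and all large $n$,
$$\partial_\nu G(x+w)>0\qquad\text{for }A/u\le\|w\|\le R_1.\tag{6.8}$$

Call the special point $x$ *good* if there is a closed ball $B$ centred at $x$, of radius less than one, with the following properties.

(G1) $\partial_\nu G>0$ at all points within distance $R_1$ of $x$ that are not interior to $B$. The ball $B$ contains at most one reversal point.

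(G2) There is a smooth function $\widetilde G$, equal to $G$ outside a compact subset of the interior of $B$, with $\partial_\nu\widetilde G>0$ on $B$. If $B$ contains no reversal point, an isotopy supported in $B$ carries $\{\widetilde G\ge0\}$ to $\{G\ge0\}$. If it contains one of type $k$, passing from the first set to the second adds a $k$-handle inside $B$.

(G3) If $B$ contains a reversal point of type $0$, then the zero set of every continuous function within $\delta$ of $G$ has a component inside $B$.

We verify these properties for large $n$, with radius $A/u$, where $A$ is large and depends on $(v,t,Z^\circ)$.

By (6.7), the rescaled equations "$G=0$, $\nabla G\parallel\nu$" converge in $C^1$ to "$P=0$, $\nabla_yP=0$". By Lemma 6.3 the solutions of the latter are nondegenerate and have $\partial_zP\neq0$. So the reversal points of $G$ in $B$ agree with those of $P$ in number and type. With (6.8), this gives (G1).

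For (G2), take a smooth path $P_s$, $0\le s\le1$, in $\mathcal P$ from $P$ to a cubic with $\partial_zP_1>0$. In case (i) of Lemma 6.3, use the path given there. In case (ii), add a growing multiple of $z$. Let $\chi$ be a smooth cutoff equal to one on $\|w\|\le1/3$ and zero on $\|w\|\ge2/3$, and put
$$E_s(w)=\chi(w/A)\,(P_s-P)(w),\qquad\widetilde G_s(x+w/u)=G(x+w/u)+u^{-2}E_s(w).$$
Since $P_s-P$ has degree at most two, $\|\nabla E_s\|=O(A)$. On $A/3\le\|w\|\le A$ the derivative $\partial_zP$ is positive and of order $A^2$, so $\partial_z(P+E_s)>0$ there. On $\|w\|\le A/3$ we have $P+E_s=P_s$. By (6.7), the function $\widetilde G=\widetilde G_1$ therefore satisfies $\partial_\nu\widetilde G>0$ on $B$.

In case (i), no $P+E_s$ has a singular zero in $\|w\|\le A$. The same then holds for $\widetilde G_s$ in $B$, and (A5) provides the isotopy.

In case (ii), the exterior of $\|w\|\le A$ is a small cap around $\infty$. So the part of $\{P\ge0\}$ in the ball is $S^k\times D^{d-k}$ with a half-ball around a boundary point removed.

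The part of $\{P+E_1\ge0\}$ in the ball is itself a half-ball. To see this, deform $P+E_1$ linearly into $z(\|w\|^2+1)$. The $z$-derivative stays positive. Zeros on $\|w\|=A$ have $z=O(1)$ and a nearly vertical gradient, so they stay transversal to that sphere.

Both descriptions are stable under small $C^1$ perturbations, so they hold for $G$ and $\widetilde G$. Replacing the half-ball by the other piece is exactly a boundary connected sum. This proves (G2).

Finally, if $k=0$, then $\{P\ge0\}$ has a compact component. The function $P$ is positive somewhere in it and negative on the boundary of a neighbourhood of it. Since $u^2\delta\to0$, this gives (G3).

By $(*)$ we conclude that
$$\mathbb E\#\{\text{special points in }\pi^{-1}D\text{ that are not good}\}=o(I_{-3}(D)).\tag{6.9}$$

*Step 3: Poisson limit.* Suppose $I_{-3}(D)\to\Lambda<\infty$. For each cube of the unit grid and each $k$, consider the indicator that the cube contains a reversal point of type $k$ in $\pi^{-1}D$. It is independent of all indicators of cubes at distance greater than $R_0$.

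We apply (A2). The expectations of the indicators tend to zero uniformly and have a bounded sum, so $b_1\to0$. If two neighbouring indicators both equal one, there are two reversal points within distance $R_1$, and by (G1) neither is good. Thus $b_2\to0$ by (6.9).

For the same reason, the sums of the indicators differ from the numbers of reversal points by $o(1)$ in mean. By (6.6), the numbers $N_k(D)$ of reversal points of type $k$ in $\pi^{-1}D$ converge jointly to independent Poisson variables with means $\omega_k\Lambda$.

*Step 4: proof of (a).* Let $N_k=N_k(\mathcal M)$. By Lemmas 6.1 and 6.2, whp no convex combination of $F$ and $G$ has a singular zero in $T$ or a zero on $\partial T$. By (A5), we may replace $\widehat{\mathcal L}$ by $\{G\ge0\}$, continued by $\mathcal L$ outside $T$.

By (6.5) and (6.9), whp there are finitely many special points and all are good. Choose a maximal family of them with mutual distances greater than $R_1$. Their balls are disjoint, and by (G1) they contain every special point. Make the modification (G2) in each ball, and call the resulting function $\widetilde G$.

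No function $\widetilde G+\tau m$, $\tau\ge0$, has a singular zero. Inside the balls its $\nu$-derivative is positive. Outside them it equals $G_\tau$, and there are no 1-points there. Applying (A5) to $(\widetilde G+\tau m)/(1+\tau)$, $0\le\tau\le\infty$, shows that $\{\widetilde G\ge0\}$ is ambient isotopic to $\mathcal L$.

By (G2), returning from $\widetilde G$ to $G$ adds one $k$-handle for each reversal point of type $k$, and is otherwise an isotopy. Together with Step 3, this proves (a).

*Step 5: proof of (b).* Fix $\Lambda$ and choose $D$ with $I_{-3}(D)=\Lambda$. By (6.9) and (G3), whp $\widehat{\mathcal M}$ has $N_0(D)$ components lying in disjoint balls of radius less than one.

Since $N_0(D)$ is bounded in probability, whp each component of $T$ is crossed by a normal segment that avoids these balls. The function $F$ changes sign on that segment. Hence $\beta_0(\widehat{\mathcal M})\ge\beta_0(\mathcal M)+N_0(D)$. Now use Step 3 and let $\Lambda\to\infty$. $\square$

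### 6.4. Proof of Theorem 3.1

*Step 1: two deterministic facts.* First, *(I) fails if $\partial_\nu F$ takes both signs on a component of $\mathcal M$.* Indeed, suppose that $\Phi$ is everywhere defined. The flow preserves orientation and the vector field itself, so the Jacobian of $\Phi$ has the sign of $\partial_\nu F$. But an injective continuous map between oriented manifolds of equal dimension has constant local degree on each component.

Second, *(I) holds if $\partial_\nu F>0$ on $\mathcal M$ and $F$ has no critical point in the compact set $\Gamma=\{mF\le0\}$.* In this case every integral curve crosses $\mathcal M$ upwards, hence at most once. A curve followed from $x\in\mathcal M$ towards the value $F=0$ thus stays in $\Gamma$ until it reaches that value. So $\Phi$ is defined and injective.

For surjectivity, start from $y\in\widehat{\mathcal M}$ with, say, $m(y)<0$. The forward curve stays in $\Gamma$ as long as $m<0$. Since $F$ grows at unit speed and is bounded on $\Gamma$, the curve reaches $\mathcal M$.

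*Step 2: critical points.* Suppose $I_{d-2}=O(1)$, and work on the events of Lemmas 6.1 and 6.2. A critical point $x\in\Gamma$ of $F$ satisfies $\|\nabla G(x)\|\le\delta$ and $|m(x)|\le|Z(x)|+\delta$.

By Lemma 6.2 and the $C^3$ bound, the map $x'\mapsto x'-\nabla^2G(x)^{-1}\nabla G(x')$ is a contraction of the ball of radius $2\delta^{3/4}$ about $x$. So $G$ has a critical point in that ball, and there $|m|\le|Z|+1$. By (A1) and (6.1), the expected number of such critical points is at most
$$C\int_T\phi(u)\,\mathbb E\big[|\det\nabla^2G|\,;\,|Z|\ge|m|-1\big]\,dx=O(I_{-1})=o(1).$$
Thus whp $F$ has no critical point in $\Gamma$.

*Step 3: the normal derivative.* For $a=\pm2\delta$ we claim that
$$\mathbb P\Big(\min_{\mathcal M}\partial_\nu G\ge a\Big)=\exp(-I_{d-2})+o(1).\tag{6.10}$$
For constant $u$ this is an extreme value law of the type proved by Qiao and Polonik (2018). As $u$ varies here, we give the argument. The event in (6.10) says that $Y=a-\partial_\nu G$ has no critical point on $\mathcal M$ with positive value.

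Near $x\in\mathcal M$, parametrise $\mathcal M$ over its tangent plane, and write $u=u(x)$. On $\|y\|\le R_1$, the covariance of $\partial_\nu Z$ is within $O^*(h)$, in every $C^j$ norm, of the stationary covariance
$$r_1(y)=-\partial_{dd}r(y,0)=1-\tfrac\lambda2\|y\|^2+O(\|y\|^4).$$
Given $Y(0)=t/u>0$ and $\nabla Y(0)=0$, regression yields
$$Y(y)=t/u-u\big(1-r_1(y)\big)+Y^\circ(y).$$
Here $Y^\circ(0)=0$ and $\nabla Y^\circ(0)=0$, and the $C^2$ norm of $Y^\circ$ has $p$-th moment $O((1+t)^p)$ for every $p$.

The Hessian at $0$ is therefore $-\lambda uI+O_P(1)$. Moreover $1-r_1(y)\ge2c_0\|y\|^2$. So with conditional probability tending to one, the part of $\{Y>0\}$ within distance $R_1$ lies in a small ball on which $Y$ is strictly concave, and contains no other critical point.

By (A1) and dominated convergence in $t$, the critical points with $Y>0$ have intensity
$$(1+o(1))\,(2\pi\lambda)^{-(d-1)/2}(\lambda u)^{d-1}\int_0^\infty\phi(u)e^{-t}\,\frac{dt}u.$$
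Its integral over $D$ is $(1+o(1))I_{d-2}(D)$. Those critical points having another within distance $R_1$ contribute $o(I_{d-2}(D))$. The argument of Step 3 in Section 6.3 now proves (6.10) when $I_{d-2}$ is bounded. If $I_{d-2}\to\infty$, apply it to sets $D$ with $I_{d-2}(D)$ equal to an arbitrarily large constant. The general case follows by taking subsequences.

Finally, fix one point in each of the $O^*(1)$ components of $\mathcal M$. Whp $\partial_\nu F>0$ at all of them. The first fact of Step 1 and (6.10) with $a=-2\delta$ give $\mathbb P(\mathrm I)\le\exp(-I_{d-2})+o(1)$. The reverse inequality is needed only for bounded $I_{d-2}$. There it follows from the second fact, Step 2, and (6.10) with $a=2\delta$. $\square$

### 6.5. Proof of Theorem 3.2

For $x\in T$ and a unit vector $e$, the variables
$$\zeta_0=\partial_\nu Z,\qquad\zeta_\pm=\frac{Z\pm\rho\,\partial_{ee}Z}{\sqrt{2(1\mp\rho)}}$$
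are independent and standard normal. With $q=(1+\rho)/(2\rho)$, direct calculation gives
$$Z\,\partial_{ee}Z=(q-1)\zeta_+^2-q\zeta_-^2,\qquad\frac1{\kappa^*}=\frac1q-\frac1{4q^2}.\tag{6.11}$$

*Part (a).* Take a net of mesh $1/\log n$ for the pairs $(x,e)$. It has $O^*(h^{-(d-1)})$ points. A union bound and the $C^3$ bound show that whp, for all $(x,e)$,
$$\zeta_0^2+\zeta_-^2\le(1/\kappa+o(1))\,u^2 .$$
Since $\kappa>1$, the ratio $\partial_\nu F/u$ is bounded away from zero on $T$. So $\widehat{\mathcal M}$ is a normal graph of height $O(1)$ over $\mathcal M$, and $\pi:\widehat{\mathcal M}\to\mathcal M$ is a diffeomorphism. Also, by (6.11),
$$u(u+\zeta_0)+Z\,\partial_{ee}Z\ \ge\ u^2+u\zeta_0+q\zeta_0^2-q\big(\tfrac1\kappa+o(1)\big)u^2\ \ge\ q\big(\tfrac1{\kappa^*}-\tfrac1\kappa-o(1)\big)u^2.\tag{6.12}$$

For $y\in\widehat{\mathcal M}$ we have $m(y)=-Z(y)+O(\delta)$. Along the normal line to $\widehat{\mathcal M}$ at $y$, the function $m$ is strictly monotone within any fixed distance of $y$. It vanishes, at distance $O(1)$, at the point
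$$N(y)=y+s(y)\nabla F(y),\qquad s(y)=\frac{Z(y)}{u(u+\zeta_0)}+O(\delta).$$
For a unit tangent vector $e$ of $\widehat{\mathcal M}$ at $y$, (6.12) gives
$$\langle dN(e),e\rangle=1+s\,\partial_{ee}F=\frac{u(u+\zeta_0)+Z\,\partial_{ee}Z}{u(u+\zeta_0)}+o(1)>0 .$$
So $N:\widehat{\mathcal M}\to\mathcal M$ is a local diffeomorphism of compact manifolds. It is within $O(1)$ of $\pi$, and hence homotopic to $\pi$. It is therefore a covering of degree one on each component, that is, a diffeomorphism.

Now let $y$ be a nearest point of $\widehat{\mathcal M}$ to $x\in\mathcal M$. Then $\|x-y\|=O(1)$, and $x$ lies on the normal line at $y$. Thus $y=N^{-1}(x)$, which proves (a).

*Part (b).* Put $b=1/(2q)<1$. By (6.11), $b^2+(1-b)/q=1/\kappa^*$. We can therefore choose $\gamma>0$ with
$$q\gamma^2>1-b,\qquad b^2+\gamma^2<1/\kappa .$$
Let $a=\gamma\sqrt{(1+\rho)/2}$ and $y_0=-ae_d$. Taking $\nu=e_d$ and $e=e_1$, let $\psi$ be the conditional mean of $Z$ given that, at $y_0$,
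$$\nabla Z=-be_d,\qquad\zeta_+=0,\qquad\zeta_-=\gamma.$$
Its squared Cameron–Martin norm is $b^2+\gamma^2$, and $\psi(y_0)=a$. The function $F_0(w)=z+\psi(w)$ vanishes at $y_0$ and has gradient $(1-b)e_d$ there. Its normal line $y_0+s\nabla F_0(y_0)$ meets $\{z=0\}$ at $s=a/(1-b)$, and
$$1+s\,\partial_{11}F_0(y_0)=1-\frac{q\gamma^2}{1-b}<0.\tag{6.13}$$

Near a minimiser of $u$, choose $h^{-(d-1)+o(1)}$ points $x_j\in\mathcal M$ with $u(x_j)\sim\min_{\mathcal M}u$ and mutual distances greater than $R_0+2a+2$. Use coordinates centred at $x_j$ with $\nu(x_j)=e_d$, and fix a small $\varepsilon>0$. Consider the events that $Z/u(x_j)$ is within $\varepsilon$ of $\psi$ in $C^2$ on $\|w\|\le a+1$. They are independent, and by (A6) each has probability at least
$$h^{(d-1)\kappa(b^2+\gamma^2)+o(1)}.$$
Since $\kappa(b^2+\gamma^2)<1$, whp one of them occurs.

On that event, $F/u(x_j)$ is within $2\varepsilon$ of $F_0$ in $C^2$. By (6.13) there are a point $y\in\widehat{\mathcal M}$ near $y_0$ and a unit tangent vector $e$ at $y$ with the following property. The nearly vertical normal line at $y$ meets $\mathcal M$ at a point $x=y+s\nabla F(y)$, and $1+s\,\partial_{ee}F(y)<0$.

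The last expression is the second derivative of $\frac12\|\cdot-x\|^2$ along $\widehat{\mathcal M}$ at $y$ in the direction $e$. So $y$ is not a nearest point for $x$. Any other point of $\mathcal M$ on this line is at distance at least $h^{-1/2}$ from $y$, whereas every point of $\mathcal M$ is within $O(\sqrt{\log n})$ of $\widehat{\mathcal M}$. Hence $y$ is not a nearest point for any point of $\mathcal M$. $\square$

## 7. Appendix

We list the standard results used above.

**(A1) Kac–Rice formula** (Azaïs and Wschebor, 2009, Theorem 6.4 and Proposition 6.5). Let $\Psi$ be a $C^2$ Gaussian field from an open subset of $\mathbb R^p$ to $\mathbb R^p$, with nondegenerate marginal densities $p_\xi$. Let it be jointly Gaussian with a smooth field $Z$. Then
$$\mathbb E\sum_{\Psi(\xi)=0}g(\xi,Z)=\int\mathbb E\big[\,|\det\Psi'(\xi)|\,g(\xi,Z)\bigm|\Psi(\xi)=0\big]\,p_\xi(0)\,d\xi .$$
The formula is stated there for bounded continuous $g$. Both sides are integrals of $g$ against measures, so it extends to measurable $g\ge0$.

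**(A2) Poisson approximation** (Arratia et al., 1989, Theorem 2). Let $\eta_i$ be indicators with means $p_i$, each independent of the family $(\eta_j)_{j\notin B_i}$, where $i\in B_i$. Put
$$b_1=\sum_i\sum_{j\in B_i}p_ip_j,\qquad b_2=\sum_i\sum_{j\in B_i\setminus\{i\}}\mathbb E\eta_i\eta_j.$$
Then $(\eta_i)$ is within $4(b_1+b_2)$ in total variation of a family of independent Poisson variables with the same means.

**(A3) Quantile coupling** (Komlós et al., 1975; Mason and Zhou, 2012). There are constants $C,c_1>0$ such that a Poisson variable $N$ with mean $\mu\ge1$ can be coupled with a standard normal $\xi$ so that $|N-\mu-\sqrt\mu\,\xi|\le C(1+\xi^2)$ whenever $|\xi|\le c_1\sqrt\mu$.

**(A4) Relative deviations** (Boucheron et al., 2005, Theorem 5.1). Whp the empirical measure $P_n$ of an iid sample from $P$ satisfies, for all Euclidean balls $B$,
$$|P_n(B)-P(B)|\le C\Big(\sqrt{P(B)\log n/n}+\log n/n\Big).$$

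**(A5) Isotopy.** Let $g_s$, $0\le s\le1$, be a smooth family of functions on a compact domain, without singular zeros. Suppose that the $g_s$ have no zeros on the boundary, or do not depend on $s$ near it. Then the sets $\{g_s\ge0\}$ are related by an isotopy supported in the interior. It is obtained by integrating $-\partial_sg_s\,\nabla g_s/\|\nabla g_s\|^2$, cut off away from the zero set.

**(A6) Shifted sets** (van der Vaart and van Zanten, 2008, Lemma 5.2). Let $Z$ be a centred Gaussian element of a separable Banach space, $\psi$ an element of its Cameron–Martin space with norm $\|\psi\|$, and $E$ a symmetric Borel set. Then $\mathbb P(Z\in\psi+E)\ge e^{-\|\psi\|^2/2}\,\mathbb P(Z\in E)$.
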